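# Inverse Game Theory for a Population of Followers: How Far the Blessing of Bounded Rationality Goes

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Shen, Fang and Xu showed that a Stackelberg leader can learn a quantal-response follower by playing only her $m$ pure strategies, and suggested using this method on populations. We ask what learning costs when the members of a population have different payoffs. We allow an arbitrary unknown distribution of payoff matrices, with $n$ follower actions and rationality parameter $\lambda$. The number of observed actions needed to find a near-optimal commitment is

$$\exp\Big(\tilde\Theta\big(\min\{m,\ \lambda\sqrt n,\ \lambda^2\}\big)\Big).$$

The upper bound is attained by a non-adaptive design, and the lower bound holds for all adaptive learners. With two follower actions, small error $\epsilon$ and large $m$, the complexity is $m^{\Theta(\lambda\log(1/\epsilon))}$.

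## 1 Introduction

Inverse game theory infers incentives from behavior. In a Stackelberg game, the leader tries different commitments and watches the follower react. Against a perfectly rational follower this can take exponentially many trials [2, 3]. Wu, Shen, Fang and Xu [1] found that logit noise helps: the responses to the $m$ pure strategies determine all other responses, whatever the number of follower actions. They recommend the resulting algorithm, PURE, partly because it only needs responses to a few pure strategies, collected across a population.

Their analysis gives everyone in that population the same payoff matrix. Shoppers, traders and attackers differ, however, and the leader rarely knows who has just responded. This raises our question: *does bounded rationality still help when every response comes from a different, unknown follower?*

**Why Pure Strategies Fail.** Table 1 describes four equally likely types with two actions each. Any two rows contain all four sign patterns. Hence, whenever the leader mixes at most two actions, the population plays $j_1$ with probability exactly $1/2$, and PURE concludes that the followers are indifferent. Yet at $\lambda=8$ the uniform strategy draws $j_1$ with probability about $0.70$.

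| | type 1 | type 2 | type 3 | type 4 |
|---|---|---|---|---|
| $i_1$ | $+1$ | $+1$ | $-1$ | $-1$ |
| $i_2$ | $+1$ | $-1$ | $+1$ | $-1$ |
| $i_3$ | $-1$ | $+1$ | $+1$ | $-1$ |

*Table 1: The follower's payoff from $j_1$ minus his payoff from $j_2$.*

**Our Results.** We determine the sample complexity up to logarithmic factors in its exponent. It suffices to randomize over about $\min\{\lambda\sqrt n,\lambda^2\}$ actions at a time, however many types there are (Theorems 1 and 2). Conversely, a population can hide the only good commitments on a set of roughly that many actions (Theorem 3).

Up to logarithms, bounded rationality therefore removes the exponential dependence on $m$ exactly when $\lambda\ll\max\{\sqrt m,\ m/\sqrt n\}$. The number of follower actions costs only a polynomial factor for a single follower. For a population it enters the exponent as $\sqrt n$, until it saturates at $n\approx\lambda^2$.

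## 2 Related Work

**Learning a Quantal Follower.** Haghtalab et al. [4] treat security games, and [1] treats general games. Since each action has probability at least $e^{-\lambda}/n$, the bound of [1] is at most $\tilde O(mne^\lambda/\epsilon^2)$. Later work covers Markov games [5], active design with the optimal rate in the number of rounds [6], and unknown rationality [7]. These results concern a single payoff function. Theorem 3 rules out any bound of the form $\mathrm{poly}(m,n)e^{O(\lambda)}$ for populations.

**Heterogeneous Followers.** Learning against several types has been studied for best-responding followers whose possible payoffs are known [8, 9] or unknown [10]. Our response model is a mixed logit, whose expressiveness and identification are studied in [11, 12]. Treating the response only as a Lipschitz function, as in [13], costs exponentially many samples in $m$. The sampling argument of [14, 15] readily gives the $\lambda^2$ branch of our upper bound at constant accuracy. To our knowledge, the $\lambda\sqrt n$ branch, the dependence on $\epsilon$, and the lower bounds are new.

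**Techniques.** Bounding a recovery error by complex analysis is familiar from population recovery [16, 17]. Our resampling process is the Kubo–Anderson process, and the spectral bound on its moment generating function follows the method of [18]. We cancel bias with the generalized jackknife [19]. The warm-up uses the parity example of bounded indistinguishability [20] and the standard trace bound for widths.

## 3 Problem Formulation

**Game Setup.** The leader has $m\ge2$ actions and a known utility $U\in[0,1]^{m\times n}$, where $n\ge2$. A *population* is a probability distribution $P$ over follower utilities $V\in[0,1]^{m\times n}$. Its response to $x\in\Delta_m$ is

$$y_P(x)=\mathbb E_{V\sim P}\,\mathrm{sm}(\lambda V^\top x),\qquad \mathrm{sm}(z)_j=\frac{e^{z_j}}{\sum_l e^{z_l}}.$$

We assume $\lambda\ge3$. By rescaling $V$, the model includes followers with different rationality parameters, each at most $\lambda$.

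**Learning Problem.** In each round the leader chooses $x$ and sees one action drawn from $y_P(x)$. A strategy is *$\epsilon$-optimal* if it maximizes $x^\top Uy_P(x)$ to within $\epsilon$, where $0<\epsilon\le1/2$. Let $T^*=T^*(m,n,\lambda,\epsilon)$ be the least number of rounds in which some learner finds such a strategy with probability at least $2/3$, for all $U$ and $P$.

The distribution $P$ itself cannot be recovered. For any $V$, a uniformly random cyclic shift of its columns gives the uniform response everywhere. The object to recover is therefore the map $y_P$.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We write $u_S$ for the uniform strategy on $S\subseteq[m]$.

## 4 Theoretical Results

### 4.1 Warm-up: Exact Responses

Suppose first that the leader sees $y_P(x)$ exactly. For one follower, $m$ queries then suffice [1]. For a population, Table 1 extends as follows.

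**Proposition 1.** *Let $n=2$, let $k$ be odd with $\lambda\le k\le m$, and let $\epsilon\le\frac1{2\sqrt\lambda}e^{-\pi^2k/\lambda}$.*

1. *There are two populations whose responses agree on all strategies with fewer than $k$ actions, but differ by at least $8\epsilon$ in $\ell_1$ at another strategy.*
2. *A deterministic learner with exact responses needs more than $\frac12\binom mk-1$ queries to find an $\epsilon$-optimal strategy.*

*Proof Sketch.* We hide a parity among $k$ rows of the payoff matrix. The $\binom mk$ parities are orthogonal, so few linear measurements cannot control all of them. See Appendix A. ∎

### 4.2 The Main Case: Sampled Actions

Our learner uses random strategies of small support.

**Definition 1 (Probe).** Let $w\in[m]^\ell$ and $1\le q\le\ell$. Cut $[0,1]$ at $1/q,\dots,(q-1)/q$ and at $\ell-q$ independent uniform points. Let $\tau_1,\dots,\tau_\ell$ be the lengths of the pieces, in order. The *probe* $(q,w)$, of *length* $\ell$, is the random strategy $\sum_t\tau_te_{w_t}$. Its expected response is denoted $\bar y_P(q,w)$.

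For a sufficiently large absolute constant $C$, set

$$r=\lceil\log(23/\epsilon)\rceil,\qquad s=\Big\lceil C\min\big\{\lambda\sqrt{r(r+n\log\log\lambda)},\ \lambda^2r\big\}\Big\rceil.\tag{1}$$

**Theorem 1 (Sparse Strategies Determine the Rest).** *Let $P,P'$ be populations and $a\in[-1,1]^n$. Suppose that $|a\cdot(\bar y_P-\bar y_{P'})|\le e^{-s}$ on every probe of length at most $s$. Then $|a\cdot(y_P(x)-y_{P'}(x))|\le\epsilon$ for every $x\in\Delta_m$.*

*Proof Sketch.* Redraw an action from $x$ at rate $\zeta$ for one unit of time, and record the time spent on each action. This random strategy is sparse when $\zeta\ll s$, and it imitates $x$ when $\zeta\gg\lambda^2$. We connect the two ranges by allowing complex rates. The expected difference in response is holomorphic in $\zeta$ and is at most $e^{\tilde O(n)}$ on the right half-plane. Smallness near the origin then propagates to a bound $\exp(\tilde O(n)-cs^2/\zeta)$. At $\zeta\approx\lambda^2$ this is small once $s\gg\lambda\sqrt n$. See Appendix B. ∎

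**Theorem 2 (Upper Bound).** *A non-adaptive learner finds an $\epsilon$-optimal strategy with probability at least $1-\delta$ in*

$$\min\{m^{O(s)},\ (\lambda/\epsilon)^{O(m)}\}\cdot\log(2/\delta)$$

*rounds. With $n$ times as many rounds, it finds a population $\hat P$ with $\sup_x\|y_{\hat P}(x)-y_P(x)\|_1\le\epsilon$.*

The proof is in Section 4.3. Adaptivity cannot improve the exponent by more than logarithmic factors.

**Theorem 3 (Lower Bound).** *There is an absolute constant $\epsilon_0>0$ such that, for all $m,\lambda\ge C$ and $n\ge2$,*

$$\log T^*(m,n,\lambda,\epsilon_0)\ \ge\ c\min\Big\{m,\ \frac{\lambda\sqrt n}{\log\lambda},\ \frac{\lambda^2}{\log^2\lambda}\Big\}.$$

*Proof Sketch.* A signed combination of logit responses can form a bump on a small cube in dimension $d\approx n/4$. By a volume count, its frequencies of norm below roughly $\sqrt d$ have exponentially small total weight, so further types can cancel them cheaply. We feed this bump random linear functions of $x-u_S$, where $S$ is a hidden set of size $k$. If the leader misses half of $S$, averaging damps the remaining frequencies by roughly $\exp(-\lambda^2d/k)$. Guessing $S$ succeeds with probability $e^{-\Omega(k)}$. The two quantities balance at $k\approx\lambda\sqrt d$. See Appendix C. ∎

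**Corollary 1.**

1. *Fix $\epsilon\le\epsilon_0$ and let $\Lambda=\min\{m,\lambda\sqrt n,\lambda^2\}$. For $m,\lambda\ge C$,*
$$c\,\Lambda/\log^2\lambda\ \le\ \log T^*\ \le\ C_\epsilon\,\Lambda\log^2(m\lambda).$$
2. *If $n=2$, $\epsilon\le c/\lambda$ and $m\ge(\lambda\log(1/\epsilon))^2$, then $T^*=m^{\Theta(\lambda\log(1/\epsilon))}$.*

Part 1 combines Theorems 2 and 3. Part 2 is proved in Appendix D.

### 4.3 A Learning Framework for Populations

The learner replaces the pure strategies of PURE with short probes.

**Algorithm SPARSE.** *Input:* a finite set $\mathcal A\subseteq[-1,1]^n$ of test vectors.

1. Let $\mathcal Q$ be the set of probes of length at most $s$, and let $\eta=e^{-s}$.
2. Play each probe $\lceil8\eta^{-2}\log(2|\mathcal A||\mathcal Q|/\delta)\rceil$ times, with fresh cuts each time. Record the empirical action distribution $\hat y$.
3. Return any population $\hat P$ with $|a\cdot(\bar y_{\hat P}-\hat y)|\le\eta/2$ for all $a\in\mathcal A$ and all probes in $\mathcal Q$.

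*Proof of Theorem 2.* By Hoeffding's inequality, $P$ passes the test in step 3 with probability at least $1-\delta$. On that event, Theorem 1 gives

$$|a\cdot(y_{\hat P}(x)-y_P(x))|\le\epsilon\qquad\text{for all }x\in\Delta_m,\ a\in\mathcal A.\tag{2}$$

Since $|\mathcal Q|\le2sm^s$, the number of rounds is $m^{O(s)}\log(2|\mathcal A|/\delta)$.

Alternatively, let $\mathcal Q$ be an $\epsilon/(4\lambda)$-net of $\Delta_m$ in $\ell_1$, of size $(\lambda/\epsilon)^{O(m)}$, and let $\eta=\epsilon/2$. Every response map is $\lambda$-Lipschitz in $\ell_1$, so (2) holds again.

If $\mathcal A$ consists of the rows of $(2U_{ij}-1)$, then (2) bounds the error in the leader's utility by $\epsilon/2$ everywhere. The optimal strategy against $\hat P$ is then $\epsilon$-optimal. Taking $\mathcal A=\{\pm1\}^n$ gives the $\ell_1$ guarantee. ∎

## 5 Conclusion

The blessing of bounded rationality survives arbitrary heterogeneity: for fixed $\lambda$ and $\epsilon$, polynomially many observations suffice. The leader must randomize, however, and the cost is governed by $\min\{m,\lambda\sqrt n,\lambda^2\}$. Our bounds concern samples rather than running time, and they leave logarithmic gaps in the exponent. We also do not know whether the factor $\sqrt n$ is necessary when responses are observed with infinite precision.

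## References

[1] J. Wu, W. Shen, F. Fang, H. Xu. Inverse game theory for Stackelberg games: the blessing of bounded rationality. NeurIPS 2022.

[2] J. Letchford, V. Conitzer, K. Munagala. Learning and approximating the optimal strategy to commit to. SAGT 2009.

[3] B. Peng, W. Shen, P. Tang, S. Zuo. Learning optimal strategies to commit to. AAAI 2019.

[4] N. Haghtalab, F. Fang, T. Nguyen, A. Sinha, A. Procaccia, M. Tambe. Three strategies to success: learning adversary models in security games. IJCAI 2016.

[5] S. Chen, M. Wang, Z. Yang. Actions speak what you want. arXiv:2307.14085.

[6] A. Bergerault, C. Kone, G. Ramponi. Learning rewards in strategic games. arXiv:2610.21912.

[7] W. Zhang. Rationality-agnostic reinforcement learning for quantal Stackelberg equilibrium. arXiv:2612.04752.

[8] M.-F. Balcan, A. Blum, N. Haghtalab, A. Procaccia. Commitment without regrets. EC 2015.

[9] G. Personnat, T. Lin, S. Hossain, D. Parkes. Learning to play multi-follower Bayesian Stackelberg games. arXiv:2510.01387.

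[10] M. Bollini, F. Bacchiocchi, S. Coutts, M. Castiglioni, A. Marchesi. Learning in Bayesian Stackelberg games with unknown follower's types. arXiv:2602.00771.

[11] D. McFadden, K. Train. Mixed MNL models for discrete response. J. Applied Econometrics, 2000.

[12] J. Fox, K. Kim, S. Ryan, P. Bajari. The random coefficients logit model is identified. J. Econometrics, 2012.

[13] A. Sinha, D. Kar, M. Tambe. Learning adversary behavior in security games: a PAC model perspective. AAMAS 2016.

[14] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. Linear Algebra Appl., 1994.

[15] R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. EC 2003.

[16] A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. FOCS 2013.

[17] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT 2017.

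[18] P. Lezaud. Chernoff-type bound for finite Markov chains. Ann. Appl. Probab., 1998.

[19] W. Schucany, H. Gray, D. Owen. On bias reduction in estimation. JASA, 1971.

[20] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. CRYPTO 2016.

## A Proof of Proposition 1

For $v\in\{\pm1\}^m$, consider the type with columns $(1+v)/2$ and $(1-v)/2$. It plays action 1 with probability $\frac12+\beta_x(v)$, where

$$\beta_x(v)=\tfrac12\tanh(\lambda v\cdot x/2)=\int_0^\infty\frac{\sin(\omega\lambda\,v\cdot x)}{\sinh\pi\omega}\,d\omega .$$

For $|S|=k$, let $\chi_S(v)=\prod_{i\in S}v_i$ and $\hat\beta_x(S)=\mathbb E[\chi_S\beta_x]$, with $v$ uniform. This coefficient vanishes unless the support of $x$ contains $S$. Since $k$ is odd,

$$\hat\beta_{u_S}(S)=\pm\frac k\lambda\int_0^\infty\frac{\sin^kt}{\sinh(\pi kt/\lambda)}\,dt .$$

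The integrals over successive intervals of length $\pi$ alternate in sign. Each is at most $e^{-\pi^2k/\lambda}\le\frac12$ times the previous one in size. The first is at least $2e^{-\pi^2k/\lambda}\int_0^\pi\sin^kt\,dt\ge2e^{-\pi^2k/\lambda}/\sqrt k$. Hence

$$|\hat\beta_{u_S}(S)|\ge\lambda^{-1/2}e^{-\pi^2k/\lambda}\ge2\epsilon.\tag{3}$$

The populations with densities $1\pm\chi_S$ play action 1 with probability $\frac12\pm\hat\beta_x(S)$. This proves part 1.

For part 2, pay the leader 1 for action 1 and 0 otherwise. Answer all $T$ queries with $(\frac12,\frac12)$, and count the learner's output as one more query. Suppose that $T+1\le\frac12\binom mk$.

The functions $h=\sum_{|S|=k}h_S\chi_S$ satisfying $\mathbb E[h\beta_x]=0$ at all these queries form a space of dimension at least $\frac12\binom mk$. The orthogonal projector onto this space has a diagonal entry at least $1/2$. So the space contains an $h$ with $\mathbb Eh^2=1$ and $|h_S|\ge1/\sqrt2$ for some $S$. Choose its sign so that $h_S\hat\beta_{u_S}(S)>0$.

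Both $h$ and $\beta_x$ are odd in $v$. Thus $1-\mathbb E|h|+|h|+h$ is a probability density, and its population plays action 1 with probability $\frac12+\mathbb E[h\beta_x]$. This is consistent with every answer. The learner's output earns $\frac12$, whereas $u_S$ earns at least $\frac12+\sqrt2\,\epsilon$ by (3). ∎

## B Proof of Theorem 1

Fix $x\in\Delta_m$. Let $X_{q,\theta}$ be the probe with $N\sim\mathrm{Poisson}(q\theta)$ random cuts, whose $N+q$ letters are drawn independently from $x$. It is distributed as the average of $q$ independent copies of $X_{1,\theta}$, and its mean is $x$.

Put $\phi=(\sqrt{x_i})_i$ and $\Pi=I-\phi\phi^\top$. For $\xi\in\mathbb C^m$ we have the Feynman–Kac identity

$$\mathbb E\,e^{\xi\cdot X_{1,\theta}}=\phi^\top\exp\big(\mathrm{diag}(\xi)-\theta\Pi\big)\phi.\tag{4}$$

Indeed, expanding the right side in powers of $\theta\phi\phi^\top$ gives $e^{-\theta}\sum_N\frac{\theta^N}{N!}\mathbb E_\tau\prod_{t=1}^{N+1}\sum_ix_ie^{\tau_t\xi_i}$, which is the left side.

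**Lemma 1.1 (Fast Resampling Imitates $x$).** *Let $K=16e^6$ and $\theta=(2K\lambda)^2$. There are weights $c_{r+1},\dots,c_{2r}$ with $\sum_q|c_q|\le(4e)^r$ such that, for every $P$ and every $a\in[-1,1]^n$,*

$$\Big|a\cdot y_P(x)-\sum_qc_q\,\mathbb E\,a\cdot y_P(X_{q,\theta})\Big|\le10e^{-r}.$$

*Proof.* By linearity it suffices to treat one type $V$. Fix $r<q\le2r$ and write $X=X_{q,\theta}$. Set

$$p=\mathrm{sm}(\lambda V^\top x),\qquad D_j=\lambda(V_j-Vp)\cdot(X-x),$$

so that $\sum_jp_jD_j=0$.

*Moments.* Let $v=(V_j-Vp)/2$ and $E=\mathrm{diag}(v_i-v\cdot x)$. Then $\|E\|\le1$ and $\phi^\top E\phi=0$. On a unit vector $t\phi+g$ with $g\perp\phi$, the quadratic form of $\pm\sqrt\theta E-\theta\Pi$ is at most

$$2\sqrt\theta\|g\|+(\sqrt\theta-\theta)\|g\|^2\le2\sqrt\theta\|g\|-\tfrac\theta2\|g\|^2\le2 .$$

By (4), $\mathbb E\exp(\pm\sqrt\theta\,v\cdot(X_{1,\theta}-x))\le e^2$. Independence gives $\mathbb Ee^{qK|D_j|}\le2e^{2q}$. For $u\ge0$ we have $u^re^u\le r!\,(2/(qK))^re^{qKu}\le(2/K)^re^{qKu}$. Therefore

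$$\mathbb E\big[|D_j|^re^{|D_j|}\big]\le2(2e^4/K)^r.\tag{5}$$

*Taylor remainder.* Let $p(t)=\mathrm{sm}(\lambda V^\top(x+t(X-x)))$ and $f(t)=a\cdot p(t)$. For $0\le t\le1$, Jensen's inequality gives $\sum_jp_je^{tD_j}\ge1$, so $p_j(t)\le p_je^{|D_j|}$. Put $M^r=\sum_jp_j(t)|D_j|^r$. We have

$$f(t+z)=\frac{\sum_ja_jp_j(t)e^{zD_j}}{\sum_jp_j(t)e^{zD_j}}.$$

For $l\le r$, the coefficients of $z^l$ in the numerator and denominator are at most $M^l/l!$ in size. Up to order $r$, the quotient is therefore majorized by $e^{Mz}/(2-e^{Mz})$. This majorant is less than 5 when $Mz=1/2$, so $|f^{(r)}(t)|/r!\le5(2M)^r$. By (5), the Taylor polynomial of degree $r-1$ at $0$ approximates $f(1)$ with expected error at most $10(4e^4/K)^r$.

*Bias cancellation.* The vector $q(X-x)$ is a sum of $q$ independent centered vectors, whose common law does not depend on $q$. Its moments of order $l$ are polynomials in $q$ of degree at most $l/2$. Hence the expected Taylor polynomial is a polynomial in $1/q$ of degree at most $r-1$, with constant term $f(0)$.

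Lagrange extrapolation from $q=r+1,\dots,2r$ recovers this constant term, with weights $c_q=\prod_{q'\ne q}\frac q{q-q'}$. They satisfy $\sum_q|c_q|\le(4r)^{r-1}/(r-1)!\le(4e)^r$. The total error is at most $10(16e^5/K)^r=10e^{-r}$. ∎

**Lemma 1.2 (Fourier Mass).** *For $a\in[-1,1]^n$ there is a complex measure $\mu$, of total variation at most $W=n(C\log\lambda)^{n-1}$, such that $a\cdot\mathrm{sm}(z)=\int e^{\mathrm i\omega\cdot z}d\mu(\omega)$ on $[0,\lambda]^n$.*

*Proof.* If $Y$ is a standard exponential variable, then

$$\mathrm{sm}(z)_j=\mathbb E\prod_{l\ne j}\exp(-Ye^{z_l-z_j}).$$

The function $t\mapsto\exp(-Ye^t)$ is monotone, 1-Lipschitz and $[0,1]$-valued. Extend it from $[-\lambda,\lambda]$ by reflection to a function of period $4\lambda$.

Its Fourier coefficients satisfy $|f_0|\le1$ and $|f_k|\le1/|k|$, by bounded variation. Parseval's identity for the derivative gives $\sum k^2|f_k|^2\le\lambda^2$. Using the first bound for $|k|\le\lambda^2$ and Cauchy–Schwarz for the rest, we get $\sum|f_k|\le C\log\lambda$. Now multiply the $n-1$ series, average over $Y$, and sum over $j$. ∎

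*Proof of Theorem 1.* Let $F=a\cdot(y_P-y_{P'})$ and fix $r<q\le2r$. Let $\psi_N$ be the expectation of $F(X_{q,\theta})$ given that there are $N$ random cuts. It does not depend on $\theta$, and $|\psi_N|\le2$. Define the entire function

$$\Psi(\zeta)=e^{-\zeta}\sum_{N\ge0}\psi_N\frac{\zeta^N}{N!},\qquad\text{so that}\qquad\Psi(q\theta)=\mathbb EF(X_{q,\theta}).$$

*Near the origin.* By (1), $s\ge8r$. For $N\le s/2$ the probe has length $N+q\le s$, so the hypothesis gives $|\psi_N|\le e^{-s}$. Thus, for $\operatorname{Re}\zeta\ge0$ and $|\zeta|\le s/20$,

$$|\Psi(\zeta)|\le e^{-s}e^{s/20}+2\cdot10^{-s/2}e^{s/2}\le3e^{-s/2}.\tag{6}$$

*On the half-plane.* By Lemma 1.2, $F$ is a mixture of functions $x'\mapsto e^{\mathrm i\xi\cdot x'}$ with real $\xi$, of total variation at most $2W$. For one such function, (4) and the identity theorem show that the corresponding series equals

$$\Big[\phi^\top\exp\big((\mathrm i\,\mathrm{diag}(\xi)-\zeta\Pi)/q\big)\phi\Big]^q .$$

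When $\operatorname{Re}\zeta\ge0$, the matrix in the exponent has negative semidefinite Hermitian part, so its exponential is a contraction. Hence $|\Psi|\le2W$ on the closed right half-plane.

*Propagation.* Take $\theta$ from Lemma 1.1 and let $\zeta_0=q\theta=O(\lambda^2r)$. If $\zeta_0\le s/20$, then (6) gives $|\Psi(\zeta_0)|\le3e^{-4r}$. This case applies whenever the second term attains the minimum in (1).

Otherwise we use the two-constants theorem, that is, the Poisson inequality for $\log|\Psi|$. The segment $[-\mathrm is/20,\mathrm is/20]$ has harmonic measure

$$\alpha=\tfrac2\pi\arctan\tfrac s{20\zeta_0}\ge\tfrac s{40\zeta_0}$$

at $\zeta_0$. Therefore

$$|\Psi(\zeta_0)|\le(3e^{-s/2})^\alpha(2W)^{1-\alpha}\le3W\exp\Big(-\frac{s^2}{80\zeta_0}\Big)\le3e^{-4r}.$$

The last step uses the first term of (1) and $\log W=O(n\log\log\lambda)$.

Applying Lemma 1.1 to $P$ and $P'$ now gives $|F(x)|\le20e^{-r}+(4e)^r\cdot3e^{-4r}\le23e^{-r}\le\epsilon$. ∎

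## C Proof of Theorem 3

Split the follower's actions into halves $A$ and $B$, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Pay the leader 1 on $A$ and 0 on $B$. A population has *bias* $b$ if it plays in $A$ with probability $\frac12+b(x)$ and is uniform within each half.

**Lemma 3.1 (Hidden Peaks).** *Let $S$ be a uniformly random index in a finite family of populations with biases $b_S$. Suppose that $\max_xb_S(x)\ge2\epsilon$ for every $S$, and $\mathbb E_S|b_S(x)|\le\eta$ for every $x$. Then $T^*\ge\frac2{3\eta}-\frac1\epsilon$.*

*Proof.* Couple a run against $b_S$ with a run against zero bias, which is independent of $S$. At a common query $x$, the runs separate with probability $|b_S(x)|$. So they separate within $T$ rounds with probability at most $T\eta$.

An $\epsilon$-optimal output has $b_S\ge\epsilon$. By Markov's inequality, the output of the zero-bias run has this property with probability at most $\eta/\epsilon$. Thus $2/3\le T\eta+\eta/\epsilon$. ∎

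For the rest of this appendix $\lambda$ is large, $L=\log\lambda$, and $R=\lambda/16$. A *gate* on a given domain is a function

$$g=\Big(1+\frac1J\sum_{j=1}^Je^{\ell_j}\Big)^{-1},$$

where $1\le J\le\lfloor n/2\rfloor$ and each $\ell_j$ is affine, with $|\ell_j|\le\lambda/4$ on the domain. A function has *cost* at most $M$ if it equals $\int g\,d\mu$ for a signed measure $\mu$ on gates of total variation at most $M$.

**Lemma 3.2 (From Gates to Populations).** *If $F$ has cost at most $M$ on $\Delta_m$, then some population has bias $F/(3M)$.*

*Proof.* Given a gate, split $B$ as evenly as possible into $J$ groups, of sizes $n_j$. Give the actions of $A$ logit $0$, and give those of group $j$ logit $\ell_j+\log(|A|/(Jn_j))$. The offsets are at most $\log4$ in size, so all logits lie in $[-\lambda/2,\lambda/2]$. Evaluating them at the vertices of $\Delta_m$, dividing by $\lambda$ and adding $1/2$ gives a valid type.

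Permuting $B$ at random produces bias $g-\frac12$. Exchanging the roles of the halves produces bias $\frac12-g$.

Write $F=\int g\,d\mu$, and let $\mu'$ be $\mu$ plus an atom of weight $-2\int d\mu$ at the constant gate $1/4$. Then $F=\int(g-\frac12)\,d\mu'$ and $\|\mu'\|\le3M$. Mix the populations above according to $|\mu'|/(3M)$, with the signs of $\mu'$. Assign the remaining probability to the constant gate $1/2$. ∎

The next lemma is a truncated form of Stieltjes inversion.

**Lemma 3.3 (One Variable).** *Let $f$ be entire, real on $\mathbb R$, and bounded by $M_0$ on $|\operatorname{Im}\zeta|\le\pi$. On $[-R,R]$, the function $f$ is within $CM_0e^{-R^2/2}$ of a function of cost at most $C\int_{-3R}^{3R}|f(b+\mathrm i\pi)|\,db$.*

*Proof.* Let $w(\zeta)=(2\pi)^{-1/2}\int_{-2R}^{2R}e^{-(\zeta-u)^2/2}du$. Then $|w(b+\mathrm iy)|\le e^{y^2/2}w(b)$. Integrate $f(\zeta)w(\zeta)/(1-e^{t-\zeta})$ around the strip. The only pole is at $\zeta=t$, and we obtain

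$$f(t)w(t)=-\frac1\pi\int_{\mathbb R}\frac{\operatorname{Im}[(fw)(b+\mathrm i\pi)]}{1+e^{t-b}}\,db .$$

For $|t|\le R$ and $|b|\le3R$, the function $(1+e^{t-b})^{-1}$ is a gate. Discard the rest of the integral. The error bound follows from $\int_{|b|>3R}w(b)\,db\le Ce^{-R^2/2}$ and $0\le1-w(t)\le2e^{-R^2/2}$. ∎

**Lemma 3.4 (A Cheap Bump without Low Frequencies).** *Let $n_0=\min\{n,(\lambda/L)^2\}$. There are $d\ge1$, $\Omega\ge c\sqrt{n_0}/L$, and an integrable function $h$ on $\mathbb R^d$ with $|h|\le(4L)^d$, such that*

$$H(z)=\int_{\|\omega\|_2\ge\Omega}h(\omega)\cos(\omega\cdot z)\,d\omega$$

*satisfies $H(0)\ge1/4$. On $[-R,R]^d$, the function $H$ is within $Ce^{-R^2/2}$ of a function $\tilde H$ whose cost is at most an absolute constant $M\ge1$.*

*Proof.* Write $\operatorname{sinc}t=\sin t/t$. If $n_0\le L^2$, take $d=\Omega=1$ and $H(z)=\cos(2z)\operatorname{sinc}^2(z/2)$. Its spectral density is at most $1/2$ and is supported on $1\le|\omega|\le3$. On the strip we have $|H(b+\mathrm iy)|\le C/(1+b^2)$, so Lemma 3.3 applies.

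Otherwise take $d=\lfloor n_0/4\rfloor\ge L^2/5$, and define

$$Z(z)=\frac1d\sum_{j=1}^d\cosh z_j,\qquad G(z)=\prod_{l=1}^d\Big(1+\frac{Z(z)}{l^4}\Big)^{-1}.$$

Then $G(0)\ge\exp(-\sum_ll^{-4})>1/3$.

*The cost of $G$.* Each factor is a gate with $J=2d$, because $R+4\log d\le\lambda/4$. Partial fractions give $G=\sum_l\alpha_l(1+Z/l^4)^{-1}$, where

$$|\alpha_l|=\prod_{l'\le d,\ l'\ne l}\Big|1-\frac{l^4}{l'^4}\Big|^{-1}\le\prod_{l'\ge1,\ l'\ne l}\Big|1-\frac{l^4}{l'^4}\Big|^{-1}=\frac{4\pi l}{\sinh\pi l}.$$

The last equality follows from Euler's products for $\sin$ and $\sinh$. So $G$ has cost at most 2.

*The spectrum of $G$.* We have $G(z)\le\prod_j(1+e^{|z_j|}/(2d^5))^{-1}$, and hence

$$\int G\le\big(2\log(1+2d^5)\big)^d\le(20L)^d .$$

The function $G$ is even, and each of its derivatives is bounded by a multiple of $G$. It is therefore a Schwartz function, and $G(z)=\int h_0(\omega)\cos(\omega\cdot z)\,d\omega$ with $|h_0|\le(20L/2\pi)^d\le(4L)^d$.

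*Removing low frequencies.* Let $\gamma=1/(8e^3L)$. The ball $\mathcal B=\{\|\omega\|_1\le\gamma d\}$ has volume $(2\gamma d)^d/d!\le(2e\gamma)^d$, so $\int_{\mathcal B}|h_0|\le e^{-2d}$.

For nonzero $\omega\in\mathcal B$, apply Lemma 3.3 to $f(t)=\cos(\|\omega\|_1t)$ at $t=\omega\cdot z/\|\omega\|_1\in[-R,R]$, with $M_0=e^d$. After integrating against $h_0$, the contribution of $\mathcal B$ to $G$ is within $Ce^{-R^2/2}$ of a function of cost at most $CRe^{-d}\le1$.

Let $h$ equal $h_0$ outside $\mathcal B$ and $0$ inside, and let $\Omega=\gamma\sqrt d$. Outside $\mathcal B$ we have $\|\omega\|_2\ge\Omega$. So $H$ is $G$ minus the contribution of $\mathcal B$, and $H(0)\ge1/3-e^{-2d}\ge1/4$. ∎

*Proof of Theorem 3.* For a small absolute constant $c_1$, let

$$k=\big\lfloor\min\{m/32,\ c_1\lambda\sqrt{n_0}/L\}\big\rfloor .$$

This exceeds any given constant once $m$ and $\lambda$ are large.

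For $S\subseteq[m]$ of size $k$, take independent variables $\Xi_{ij}$, uniform on $[-1,1]$, and set

$$z_j(x)=\frac R2\sum_{i\in S}\Xi_{ij}\Big(x_i-\frac1k\Big),\qquad F_S(x)=\mathbb E_\Xi\,\tilde H(z(x)).$$

The affine map $z$ sends $\Delta_m$ into $[-R,R]^d$, so $F_S$ has cost at most $M$. Also $F_S(u_S)=\tilde H(0)\ge1/5$.

Say that $x$ *misses* $S$ if $x_i\le1/(2k)$ for at least $k/2$ indices $i\in S$. We claim that in this case

$$|F_S(x)|\le2\cdot2^{-k/8}.\tag{7}$$

We use the inequality $|\operatorname{sinc}t|\le(1+t^2/3)^{-1/2}$. It restates $\sin^{-2}t\ge t^{-2}+1/3$, which follows from the Laurent series for $|t|<\pi$ and is trivial otherwise. With $\beta=R^2/(48k^2)$,

$$
\begin{aligned}
|\mathbb E\cos(\omega\cdot z(x))|&=\prod_{i\in S}\prod_{j\le d}\Big|\operatorname{sinc}\Big(\tfrac R2\,\omega_j\big(x_i-\tfrac1k\big)\Big)\Big|\\
&\le\prod_j(1+\beta\omega_j^2)^{-k/4}\\
&\le(1+\beta\|\omega\|_2^2)^{-k/8}\prod_j(1+k\beta\omega_j^2/8)^{-1}.
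\end{aligned}
$$

The last step splits the exponent in two and uses Bernoulli's inequality, with $k\ge8$. Integrating against $h$ gives

$$|\mathbb EH(z(x))|\le(1+\beta\Omega^2)^{-k/8}\Big(\frac{4\pi L\sqrt{384k}}{R}\Big)^d .$$

For small $c_1$, the bound $k\le c_1\lambda\sqrt{n_0}/L$ gives $\beta\Omega^2\ge1$. It also gives $k\le c_1\lambda^2/L^2$. Hence the second factor is at most 1, and the approximation error $Ce^{-R^2/2}$ is at most $2^{-k/8}$. This proves (7).

Any fixed $x$ has fewer than $2k$ coordinates above $1/(2k)$. So it fails to miss a uniformly random $S$ with probability at most $2^k(2k/m)^{k/2}\le2^{-k}$.

By Lemma 3.2, there are populations with biases $b_S=F_S/(3M)$. They satisfy $|b_S|\le1/3$ and $b_S(u_S)\ge1/(15M)$. Moreover, for every $x$,

$$\mathbb E_S|b_S(x)|\le\tfrac13\big(2^{-k}+2\cdot2^{-k/8}\big)\le2^{-k/8}.$$

Lemma 3.1 with $\epsilon_0=1/(30M)$ gives $T^*\ge\frac23\,2^{k/8}-30M\ge2^{k/9}$. Since $\lambda\sqrt{n_0}/L=\min\{\lambda\sqrt n/L,\ \lambda^2/L^2\}$, the theorem follows. ∎

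## D Proof of Corollary 1, Part 2

Here (1) gives $s=O(\lambda\log(1/\epsilon))$, so Theorem 2 gives the upper bound.

For the lower bound, let $k$ be the largest odd integer not exceeding $\lambda\log(1/\epsilon)/(2\pi^2)$. For small $c$, the hypotheses of Proposition 1 hold, and $m\ge k^2$. Use the populations with densities $1\pm\chi_S$ from Appendix A. By (3), the sign can be chosen so that the bias at $u_S$ is at least $2\epsilon$.

Parseval's identity gives $\sum_S\hat\beta_x(S)^2\le1/4$, so $\mathbb E_S|b_S(x)|\le\frac12\binom mk^{-1/2}$. Lemma 3.1 then yields

$$T^*\ge\binom mk^{1/2}-\frac1\epsilon\ge m^{k/4}-\frac1\epsilon=m^{\Omega(\lambda\log(1/\epsilon))}.$$

The last step holds because a small $c$ forces $m$ to be large. ∎
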